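# On the convergence of multipliers and the boundedness of penalty parameters in augmented Lagrangian methods for mathematical programs with complementarity constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

The augmented Lagrangian (AL) method of Guo and Deng for mathematical programs with complementarity constraints (MPCCs) has bounded multipliers under a relaxed quasi-normality condition, sMPCC-RQN. We ask whether the multipliers converge and whether the penalty parameter stays bounded.

Suppose that the iterates converge to a feasible noncritical point satisfying sMPCC-RQN, and that the subproblems are solved accurately enough by projected gradients. We prove that the multipliers converge to a point of the safeguarding box if and only if the box contains a multiplier of strong stationarity. Otherwise the penalty parameter $\rho_k$ diverges and the error has exact order $1/\rho_k$.

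We then give a modified method that does not need strong stationarity. Either its penalty parameter is bounded and it converges linearly to an M-stationary pair, or none of its feasible accumulation points satisfies both sMPCC-RQN and a regularity condition weaker than second-order sufficiency. Given a feasible point, the first alternative always occurs for a convex quadratic objective and affine constraints, provided that the penalty function is bounded below. If sMPCC-RQN holds at all feasible points and the subproblem solutions satisfy a second-order condition, it also occurs for almost every coercive linear perturbation of a nonlinear problem.

## 1 Introduction

The subject of this paper is the *mathematical program with complementarity constraints* (MPCC)

$$\min_w f(w)\quad\text{s.t.}\quad h(w)=0,\quad g(w)\le 0,\quad 0\le G(w)\perp H(w)\ge 0, \tag{1}$$

where $w\in\mathbb R^n$, the maps $G$ and $H$ have $m$ components, and all functions have locally Lipschitz second derivatives.

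A minimizer of (1) need not be strongly (S-) stationary, even if the data are affine [20]. Under weak constraint qualifications (CQs) it is Mordukhovich (M-) stationary. Guo and Deng [10] reach such points with a safeguarded augmented Lagrangian (AL) method [1] that leaves the complementarity conditions in the subproblems; see also [16]. Andreani, da Rosa and Secchin [2] proved that its multipliers are bounded under *specialized MPCC relaxed quasi-normality* (sMPCC-RQN), in line with results for standard nonlinear programming [3, 17]. They also observed better numerical stability than with the standard AL method.

Bounded multipliers are only one part of stability. The pure quadratic penalty method has them too, yet its subproblems become arbitrarily ill-conditioned. Multipliers are updated so that the method can converge with a *bounded penalty parameter*. This may fail on very simple problems.

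**Example 1.** Consider

$$\min_{y,z}\ -(y+z)-\tfrac12(y^2+z^2)\quad\text{s.t.}\quad y-z=0,\quad 0\le y\perp z\ge 0 .$$

The origin is the only feasible point. It is M-stationary with multipliers $\pm1$, but not S-stationary. The subproblem adds $\bar\lambda(y-z)+\frac\rho2(y-z)^2$ to the objective and keeps the complementarity.

Let $\rho\ge4$ and $1<\bar\lambda\le2$. The gradient of the subproblem at the origin is $(\bar\lambda-1,-\bar\lambda-1)$. Its components have opposite signs, so the only M-stationary point of the subproblem is $y=0$, $z=(\bar\lambda+1)/(\rho-1)$. The updated multiplier is $\bar\lambda-\rho z=-1-z\in[-2,-1)$. The case $-2\le\bar\lambda<-1$ is symmetric.

Thus, with any exact inner solver, the multipliers are bounded but change sign at every iteration. The infeasibility is at least $2/(\rho-1)$, so it vanishes only if $\rho\to\infty$.

We determine when this happens and show how to avoid it. Our contributions are the following.

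- *A characterization of dual convergence* (Theorem 1). Let the Guo–Deng iterates converge to a feasible noncritical point satisfying sMPCC-RQN, with accurate projected gradient solutions of the subproblems. If the safeguarding box contains an S-multiplier, the multipliers converge linearly from any initial estimate. If it does not, the method is no faster than a pure penalty method, for any choice of the estimates. The penalty parameter may diverge even at S-stationary points (Example 2).

- *An AL method with bounded penalty parameter at M-stationary points* (Theorem 2). Between two increases of the penalty parameter, we replace the complementarity set by a box. The penalty parameter can then diverge only if no feasible accumulation point is regular (Definition 4) and satisfies sMPCC-RQN. When it is bounded, convergence is linear and accuracy $\varepsilon$ costs $O(\log(1/\varepsilon))$ gradient evaluations. We assume neither S-stationarity, MPCC-LICQ, strict complementarity, uniqueness of multipliers, nor a good starting point. No branches are enumerated.

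- *Guarantees with no hypothesis on limit points* (Corollary 2). Suppose that a feasible point is known. The penalty parameter is bounded for every problem with convex quadratic objective and affine constraints whose penalty function is bounded below. Under sMPCC-RQN, and with second-order subproblem solutions, it is bounded for almost every coercive linear perturbation of the objective in (1).

For standard problems, bounded penalty parameters are known under second-order conditions, with either a unique multiplier [1, 4] or a start near a primal-dual solution [9]. The standard AL method applied to MPCCs is studied in [15]. De Marchi and Mehlitz [7] obtain rates for nonconvex composite problems under a second-order condition and an error bound, with a locally unique multiplier. Wang, Themelis and Patrinos [22] prove a linear rate for a smoothed AL method. Closest to Theorem 1(a), Birgin and Martínez [6] show that bounded penalty parameters force B-stationarity in their method. The method in [18] reaches B-stationary points under MPCC-MFCQ by solving linear programs with complementarity constraints.

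The idea of trying local steps and accepting them by a decrease test comes from acceleration strategies [5, 14]. The local methods known to us for M-stationarity systems [11, 12] are of Newton type, whereas ours are first-order multiplier steps.

Section 2 collects definitions and recalls the method of [10]. Section 3 studies its multipliers. Section 4 presents the modified method and the main theorem, and section 5 contains final remarks.

**Notation.** $\|\cdot\|$ is the Euclidean norm, $P_S$ is the projection onto $S$, and $\nabla c$ is the transposed Jacobian of $c$. For a polyhedron $S$, $T_S(x)$ and $N_S(x)$ are its tangent and normal cones. The letter $C$ denotes positive constants that do not depend on the iteration. We write $a_k\asymp b_k$ if $a_k\le Cb_k$ and $b_k\le Ca_k$ for large $k$. We use Hoffman's bound [13]: the distance to the solution set of a consistent system of linear equations and inequalities is at most a constant times the residual.

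## 2 Preliminaries

We introduce slacks $y=G(w)$ and $z=H(w)$, append these equations to $h$, and add a slack $s$ for the inequalities. With $x=(w,y,z,s)$, problem (1) becomes

$$\min f(x)\quad\text{s.t.}\quad c(x):=\big(h(w,y,z),\ g(w,y,z)+s\big)=0,\quad x\in X, \tag{MPCC}$$

where $X=\{x\mid 0\le y\perp z\ge0,\ s\ge0\}$. Except in Lemma 5 and Corollary 2(b), the functions $f,h,g$ may depend on $(w,y,z)$ in any way. In particular, $y$ and $z$ may be decision variables, as in Example 1. We set

$$L(x,\lambda)=f(x)+\lambda^tc(x),\qquad L_\rho(x,\lambda)=L(x,\lambda)+\tfrac\rho2\|c(x)\|^2,$$

so that $\nabla_xL_\rho(x,\lambda)=\nabla_xL(x,\lambda+\rho c(x))$.

Let $N(x)$ and $N_{\lim}(x)$ be the regular and limiting normal cones to $X$. Both are products over the blocks of variables. They differ only at *biactive* pairs $y_i=z_i=0$. There the factor of $N$ is $\mathbb R_-^2$, and the factor of $N_{\lim}$ is $\mathbb R^2_-\cup(\{0\}\times\mathbb R)\cup(\mathbb R\times\{0\})$.

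**Definition 1.** Let $x^*$ be feasible. A vector $\lambda$ is an *M-multiplier* if $-\nabla_xL(x^*,\lambda)\in N_{\lim}(x^*)$, and an *S-multiplier* if $-\nabla_xL(x^*,\lambda)\in N(x^*)$. The point $x^*$ is *M-stationary* or *S-stationary* if it has such a multiplier. The polyhedron of S-multipliers is denoted by $\Lambda_S$.

**Definition 2** ([2, Definition 7]). A feasible point $x^*$ satisfies *sMPCC-RQN* if there is no $\lambda=(\lambda^h,\lambda^g)\ne0$ with $\lambda^g\ge0$ for which both conditions below hold.

1. $-\nabla h\,\lambda^h-\nabla g\,\lambda^g$, evaluated at $(w^*,y^*,z^*)$, is a limiting normal to $\{(w,y,z)\mid 0\le y\perp z\ge0\}$ at that point.
2. Along some sequence in this set converging to $(w^*,y^*,z^*)$, the vector $a=(h,g_+)$ satisfies $\lambda_ia_i>0$ if $\lambda_i\neq0$, and $a_l=o(|a_i|)$ if $\lambda_l=0\ne\lambda_i$.

A *piece* is a triple of cones $(F,D,K)$ obtained by choosing one row of the following table for each block and taking products.

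| block | $F$ | $D$ | $K$ |
|---|---|---|---|
| $w$ | $\mathbb R^n$ | $\{0\}$ | $\mathbb R^n$ |
| $(y_i,z_i)$ | $\mathbb R_+\times\{0\}$ | $\{0\}\times\mathbb R$ | $\mathbb R\times\{0\}$ |
| $(y_i,z_i)$ | $\{0\}\times\mathbb R_+$ | $\mathbb R\times\{0\}$ | $\{0\}\times\mathbb R$ |
| $(y_i,z_i)$ | $\{0\}^2$ | $\mathbb R_-^2$ | $\mathbb R_+^2$ |
| $s_j$ | $\mathbb R_+$ | $\{0\}$ | $\mathbb R$ |
| $s_j$ | $\{0\}$ | $\mathbb R_-$ | $\mathbb R_+$ |

The graph of $N_{\lim}$ is the union of the finitely many sets $F\times D$. A piece containing a given point of the graph can be read off block by block. The box $K$ is the polar cone of $D$, and

$$F\subset X\cap K,\qquad F\perp D,\qquad N_K(x)\subset D\ \ (x\in K),\qquad N_K(x)=D\ \ (x\in F). \tag{2}$$

The *solution set* of a piece and its *residual*, defined for $x\in K$, are

$$\Sigma=\{(x,\lambda)\mid c(x)=0,\ x\in F,\ -\nabla_xL(x,\lambda)\in D\},$$

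$$R(x,\lambda)=\|c(x)\|+\operatorname{dist}(x,F)+\operatorname{dist}\big(-\nabla_xL(x,\lambda),N_K(x)\big).$$

The M-stationary pairs are exactly the solutions of the pieces. For a fixed $x^*$, the set $\Lambda_F=\{\lambda\mid(x^*,\lambda)\in\Sigma\}$ is a polyhedron.

**Definition 3.** Let $(x^*,\lambda^*)\in\Sigma$, $\omega^*=-\nabla_xL(x^*,\lambda^*)$ and $W=\nabla^2_{xx}L(x^*,\lambda^*)$. Put $\mathcal C=\{d\in\operatorname{span}F\mid\nabla c(x^*)^td=0\}$. This solution

- satisfies the *second-order sufficient condition* (SOSC) if $d^tWd>0$ for all nonzero $d\in\mathcal C\cap T_F(x^*)$;
- is *nondegenerate* if the form $W$ is nonsingular on $\mathcal C$;
- is *noncritical* if $d=0$ is the only $d\in\mathcal C\cap T_F(x^*)$ with $-Wd\in T_D(\omega^*)+\operatorname{range}\nabla c(x^*)$.

A point $x^*$ is *noncritical* if every solution $(x^*,\lambda)$ of every piece is noncritical.

The cone $T_D(\omega^*)+\operatorname{range}\nabla c(x^*)$ is orthogonal to $\mathcal C$. Hence each of the first two properties implies the third. The next lemma is the piecewise form of the usual error bound at noncritical multipliers [14].

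**Lemma 1.** *If $(x^*,\lambda^*)\in\Sigma$ is noncritical, then*

$$\|x-x^*\|+\operatorname{dist}(\lambda,\Lambda_F)\le C\,R(x,\lambda)$$

*for all $(x,\lambda)$ near $(x^*,\lambda^*)$ with $x\in K$.*

*Proof.* Suppose that $(x^k,\lambda^k)\to(x^*,\lambda^*)$, $\delta_k=\|x^k-x^*\|>0$ and $R(x^k,\lambda^k)=o(\delta_k)$. We may assume that $(x^k-x^*)/\delta_k\to d$. Then $\|d\|=1$ and $d\in\mathcal C\cap T_F(x^*)$. The vector

$$-\nabla_xL(x^k,\lambda^k)=\omega^*-\nabla c(x^*)(\lambda^k-\lambda^*)-\delta_kWd+o(\delta_k)$$

lies within $o(\delta_k)$ of $D\subset\omega^*+T_D(\omega^*)$. So $-Wd$ belongs to the closed polyhedral cone $T_D(\omega^*)+\operatorname{range}\nabla c(x^*)$, contradicting noncriticality.

Thus $\|x-x^*\|\le CR(x,\lambda)$ near $(x^*,\lambda^*)$. It follows that $\operatorname{dist}(-\nabla_xL(x^*,\lambda),D)\le CR(x,\lambda)$, and Hoffman's bound completes the proof. □

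### 2.1 The specialized augmented Lagrangian method

Let $B$ be a bounded box of multiplier estimates $\bar\lambda=(\bar\lambda^h,\bar\lambda^g)$ with $\bar\lambda^g\ge0$.

---

**Algorithm 1** (Guo and Deng [10])

Take $\tau\in(0,1)$, $\theta>1$, $\rho_1\ge1$, $\bar\lambda^1\in B$ and tolerances $\varepsilon_k\to0$. For $k=1,2,\dots$:

**Step 1.** Find $x^k\in X$ and $\omega^k\in N_{\lim}(x^k)$ such that $s^k=(-g(w^k,y^k,z^k)-\bar\lambda^{g,k}/\rho_k)_+$ and $\|\nabla_xL_{\rho_k}(x^k,\bar\lambda^k)+\omega^k\|\le\varepsilon_k$.

**Step 2.** Set $\lambda^k=\bar\lambda^k+\rho_kc(x^k)$.

**Step 3.** If $k=1$ or $\|c(x^k)\|_\infty\le\tau\|c(x^{k-1})\|_\infty$, set $\rho_{k+1}=\rho_k$. Otherwise, set $\rho_{k+1}=\theta\rho_k$.

**Step 4.** Choose $\bar\lambda^{k+1}\in B$. The *standard update* is $\bar\lambda^{k+1}=P_B(\lambda^k)$.

---

The slack in Step 1 minimizes $L_{\rho_k}$ exactly over $s\ge0$. Eliminating it gives the formulation in [2, Algorithm 1].

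The first case of the next lemma is [2, Theorem 4]. We recall the argument because we need it without Step 3.

**Lemma 2.** *Let $(x^k,\lambda^k)$ be given by Steps 1 and 2, with any $\bar\lambda^k\in B$ and $\rho_k\ge1$, and with $\varepsilon_k\to0$. Suppose that $x^k\to x^*$ with $x^*$ feasible. If sMPCC-RQN holds at $x^*$, or if $c$ is affine, then $\{\lambda^k\}$ is bounded.*

*Proof.* Otherwise, along a subsequence, $\|\lambda^k\|\to\infty$, $\lambda^k/\|\lambda^k\|\to\lambda$, and $(x^k,\omega^k)\in F\times D$ for a fixed piece. Dividing the inequality in Step 1 by $\|\lambda^k\|$ gives $-\nabla c(x^*)\lambda\in D$, and $x^*\in F$.

The difference $\lambda^k-\rho_ka(x^k)$ is bounded, so $\rho_ka(x^k)/\|\lambda^k\|\to\lambda$. Both items of Definition 2 follow, and sMPCC-RQN fails.

If $c$ is affine, then (2) gives $\lambda^tc(x^k)=(\nabla c(x^*)\lambda)^t(x^k-x^*)=0$. This contradicts $\rho_kc(x^k)/\|\lambda^k\|\to\lambda$. □

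## 3 Convergence of multipliers in the specialized AL method

We consider a run of Algorithm 1 under the following assumptions, with constants $\gamma>0$ and $\beta\in[0,1)$.

**(A1)** $x^k\to x^*$, where $x^*$ is feasible and noncritical. Either sMPCC-RQN holds at $x^*$, or $c$ is affine.

**(A2)** $\varepsilon_k\le\gamma\big(\|c(x^k)\|+\beta^k/\rho_k\big)$.

**(A3)** $x^k\in P_X(x^k+t_k\omega^k)$ for some $t_k\ge1/(\gamma\rho_k)$.

Assumption (A3) describes projected gradient inner solvers such as those in [10, 16]. If the last inner step is $x^k\in P_X(x-t\nabla_xL_{\rho_k}(x,\bar\lambda^k))$, its optimality condition provides the normal $\omega^k=(x-x^k)/t-\nabla_xL_{\rho_k}(x,\bar\lambda^k)$, and $x^k\in P_X(x^k+t\omega^k)$. On bounded sets the gradient has Lipschitz constant $O(\rho_k)$. So backtracking gives $t\ge1/(\gamma\rho_k)$, provided that the inner iterates are bounded and the trial steps have at least this order.

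For each $k$, fix a piece with $(x^k,\omega^k)\in F_k\times D_k$. Write

$$\delta_k=\|x^k-x^*\|,\qquad\Delta_k=\|\lambda^k-\bar\lambda^k\|=\rho_k\|c(x^k)\|,\qquad\psi(\lambda)=\operatorname{dist}\big(-\nabla_xL(x^*,\lambda),N(x^*)\big).$$

By Lemma 2, $\{\lambda^k\}$ and $\{\Delta_k\}$ are bounded.

**Lemma 3.** *Assume (A1) and (A2). For large $k$, we have $x^*\in F_k$ and*

$$\delta_k+\operatorname{dist}(\lambda^k,\Lambda_{F_k})\le C(\Delta_k+\beta^k)/\rho_k. \tag{3}$$

*If $\rho_k\to\infty$, then for large $k$, uniformly for $\hat\lambda$ in a bounded subset of $\Lambda_S$,*

$$\|\lambda^k-\hat\lambda\|^2\le\|\bar\lambda^k-\hat\lambda\|^2-\tfrac12\Delta_k^2+\beta^{2k}. \tag{4}$$

*If (A3) holds, then for large $k$,*

$$\psi(\bar\lambda^k)\le C(\Delta_k+\beta^k). \tag{5}$$

*Proof.* There are finitely many pieces and they are closed, so $x^*\in F_k$ for large $k$. By (2) and (A2),

$$R(x^k,\lambda^k)\le\|c(x^k)\|+\varepsilon_k\le C(\Delta_k+\beta^k)/\rho_k .$$

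Every subsequence has a further one on which the piece is fixed and $\lambda^k$ converges. The limit pair solves that piece, so Lemma 1 applies along it. This proves (3).

For (4), let $d=x^k-x^*$. Since $d\in\operatorname{span}F_k$, we have $(\omega^k)^td=0$, and hence $\nabla_xL(x^k,\lambda^k)^td\le\varepsilon_k\delta_k$. The segment from $x^*$ to $x^k$ lies in $X$, so $\nabla_xL(x^*,\hat\lambda)^td\ge0$. Subtracting these inequalities gives

$$(\lambda^k-\hat\lambda)^t\nabla c(x^*)^td\le\varepsilon_k\delta_k+C\delta_k^2 .$$

Using $c(x^k)=\nabla c(x^*)^td+O(\delta_k^2)$, (A2) and (3), we obtain

$$2\rho_k(\lambda^k-\hat\lambda)^tc(x^k)\le C(\Delta_k+\beta^k)^2/\rho_k .$$

For large $\rho_k$, inequality (4) now follows from the identity

$$\|\lambda^k-\hat\lambda\|^2=\|\bar\lambda^k-\hat\lambda\|^2-\Delta_k^2+2\rho_k(\lambda^k-\hat\lambda)^tc(x^k).$$

For (5), take a pair $i$ that is biactive at $x^*$, and let $(u,v)$ be the corresponding block of $\omega^k$.

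- If $y_i^k>0$, then $u=0$. By (A3), $(y_i^k,0)$ is a projection of $(y_i^k,t_kv)$ onto the complementarity set, so $t_kv_+\le y_i^k$.
- The case $z_i^k>0$ is symmetric.
- If $y_i^k=z_i^k=0$, then (A3) gives $u,v\le0$.

For large $k$, every other block of $\omega^k$ lies in the corresponding factor of $N(x^*)$. Therefore $\operatorname{dist}(\omega^k,N(x^*))\le\delta_k/t_k\le\gamma\rho_k\delta_k$. Since $-\nabla_xL(x^*,\bar\lambda^k)=\omega^k+O(\varepsilon_k+\delta_k+\Delta_k)$, inequality (5) follows from (3). □

**Theorem 1.** *Assume (A1)–(A3).*

*(a) Suppose that $\Lambda_S\cap B=\emptyset$, which is the case if $x^*$ is not S-stationary. Then, for any choices in Step 4,*

$$\rho_k\to\infty,\qquad\|\lambda^k-\bar\lambda^k\|\asymp1,\qquad\|x^k-x^*\|\asymp\|c(x^k)\|\asymp1/\rho_k .$$

*(b) Suppose that $\Lambda_S\cap B\ne\emptyset$ and that the standard update is used. Then $(x^k,\lambda^k)$ converges R-linearly to $(x^*,\lambda^*)$ for some $\lambda^*\in\Lambda_S\cap B$.*

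*In particular, with the standard update, $\{\lambda^k\}$ converges to a point of $B$ if and only if $B$ contains an S-multiplier.*

*Proof.* (a) The continuous function $\psi$ is positive on the compact set $B$. By (5), $\liminf\Delta_k>0$, so $\Delta_k\asymp1$. Hence $\|c(x^k)\|\asymp1/\rho_k$. Since $c(x^k)\to0$, we get $\rho_k\to\infty$. The estimate for $\delta_k$ follows from (3) and $\|c(x^k)\|\le C\delta_k$.

(b) Let $e_k=\operatorname{dist}(\bar\lambda^k,\Lambda_S\cap B)$. Hoffman's bound and (5) give

$$e_k\le C_0(\Delta_k+\beta^k) \tag{6}$$

for some $C_0\ge1$ and all large $k$.

We claim that $\Delta_k\to0$ R-linearly. If $\{\rho_k\}$ is bounded, this follows from Step 3. If $\rho_k\to\infty$, apply (4) with the point $\hat\lambda\in\Lambda_S\cap B$ nearest to $\bar\lambda^k$. Since $P_B$ is nonexpansive, and by (6),

$$e_{k+1}^2\le e_k^2-\tfrac12\Delta_k^2+\beta^{2k}\le\Big(1-\frac1{4C_0^2}\Big)e_k^2+2\beta^{2k}.$$

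So $e_k\to0$ R-linearly. The first inequality also gives $\Delta_k^2\le2e_k^2+2\beta^{2k}$, which proves the claim.

Now $\|\bar\lambda^{k+1}-\bar\lambda^k\|\le\Delta_k$. Thus $\bar\lambda^k$ and $\lambda^k$ converge R-linearly to a common limit, which lies in $\Lambda_S\cap B$ by (6). The rate for $x^k$ follows from (3).

Finally, if $\lambda^k$ converges to a point of $B$, the standard update gives $\Delta_k\to0$. This excludes case (a). □

The oscillation has a geometric explanation. Consider the affine space $A_k=\{\lambda\mid\nabla_xL(x^*,\lambda)\perp F_k\}$, which contains $\Lambda_{F_k}$. The vector $\nabla c(x^*)^t(x^k-x^*)$ is orthogonal to the directions of $A_k$. Also, $\lambda^k-\bar\lambda^k=\rho_k\nabla c(x^*)^t(x^k-x^*)+O(\rho_k\delta_k^2)$. Hence (3) gives

$$\lambda^k=P_{A_k}(\bar\lambda^k)+O(1/\rho_k).$$

Asymptotically, the multiplier update is a method of successive projections onto finitely many affine spaces. In case (a), a large projection step is taken at every iteration.

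### 3.1 The penalty parameter at S-stationary points

The classical behavior is recovered when the two kinds of multiplier coincide. This includes standard nonlinear programming ($m=0$) and points without biactive pairs.

**Corollary 1.** *Assume (A1), and (A2) with $\beta=0$. Suppose that every M-multiplier of $x^*$ is an S-multiplier, and that $\bar\lambda^{k+1}=\lambda^k$ for large $k$. Then $\{\rho_k\}$ is bounded.*

*Proof.* Suppose that $\rho_k\to\infty$. Since $\Lambda_{F_k}\subset\Lambda_S$, estimate (3) gives $\operatorname{dist}(\lambda^k,\Lambda_S)\le C\|c(x^k)\|$. Inequality (4) at iteration $k+1$ gives $\Delta_{k+1}\le\sqrt2\operatorname{dist}(\lambda^k,\Lambda_S)$. Thus $\|c(x^{k+1})\|\le C\|c(x^k)\|/\rho_{k+1}$. The test in Step 3 then holds for all large $k$, a contradiction. □

S-stationarity alone is not enough, because successive projections do not speed up as $\rho_k$ grows.

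**Example 2.** Let $a=(\alpha,\alpha')$ and $b=(-\alpha,\alpha')$ be unit vectors with $\max\{\tau,3/4\}<\chi<1$, where $\chi=-a^tb$. Consider

$$\min_{y,z}\ -\tfrac12(y^2+z^2)\quad\text{s.t.}\quad ya+zb=0,\quad0\le y\perp z\ge0 .$$

The origin is the only feasible point. It has the S-multiplier $0$, and SOSC holds on every piece because $\mathcal C=\{0\}$.

Let $u=a^t\bar\lambda<0<v=b^t\bar\lambda$, with $r=v/|u|\le1/4$ and $\rho\ge9$. As in Example 1, the subproblem has a single M-stationary point, namely $y=|u|/(\rho-1)$, $z=0$. After the multiplier update,

$$u^+=\frac{|u|}{\rho-1},\qquad v^+=-q|u|,\qquad\text{where}\quad q=\frac{\chi\rho}{\rho-1}-r\ge\frac12 .$$

The same configuration recurs with the two variables exchanged, and with $r^+\le2/(\rho-1)\le1/4$.

If $\rho_1$ is large, then from the second iteration on, $q$ stays in a compact subinterval of $(\tau,1)$. So, when $0\in\operatorname{int}B$ and $\bar\lambda^1$ is small, the multipliers converge linearly to $0$. However, if $\rho_k$ were eventually constant, we would have $\|c(x^{k+1})\|_\infty=q\|c(x^k)\|_\infty>\tau\|c(x^k)\|_\infty$, contradicting Step 3. Hence $\rho_k\to\infty$ for every exact inner solver.

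## 4 Boundedness of the penalty parameter without strong stationarity

Under the assumptions of Theorem 1(a), no multiplier update removes the difficulty. By Example 1, changing the inner solver does not remove it either. We therefore change the subproblem.

A Guo–Deng step provides a piece, whose solutions satisfy $x\in F$ and $-\nabla_xL\in D$. Minimizing over the polar box $K$ enforces the second condition. We enforce the first by a quadratic term *with no multiplier*, whose weight is much smaller than $\rho$. No multiplier is needed because the solutions of the piece are already stationary over $K$. In Example 1, this allows a variable to become slightly negative instead of forcing a change of branch. A small proximal term, as in [19], handles nonisolated solutions.

---

**Algorithm 2**

Take $\tau\in(0,1)$, $\theta>1$ and $\rho_1\ge1$. Set $k=1$.

**Step 1.** (Global step) Choose $\bar\lambda^k\in B$ and perform Steps 1 and 2 of Algorithm 1 with $\varepsilon_k=1/\rho_k$. Choose a piece with $(x^k,\omega^k)\in F\times D$. Set $\rho=\rho_k$, $\sigma=\rho^{1/5}$, $(\xi^0,\eta^0)=(x^k,\lambda^k)$ and $j=0$.

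**Step 2.** (Multiplier step on a box) Let $R_j=R(\xi^j,\eta^j)$, and stop if $R_j=0$. Otherwise, define

$$\Psi_j(x)=L_\rho(x,\eta^j)+\frac\sigma2\operatorname{dist}(x,F)^2+\frac1{2\sigma^2}\|x-\xi^j\|^2,\qquad K_j=\{x\in K\mid\|x-\xi^j\|_\infty\le\sigma R_j\}.$$

Find $\xi^{j+1}\in K_j$ with

$$\operatorname{dist}\big(-\nabla\Psi_j(\xi^{j+1}),N_{K_j}(\xi^{j+1})\big)\le R_j/\sigma^2,$$

and set $\eta^{j+1}=\eta^j+\rho\,c(\xi^{j+1})$.

**Step 3.** (Test) If $R(\xi^{j+1},\eta^{j+1})\le\tau R_j$, increase $j$ by one and go to Step 2.

**Step 4.** (Penalty update) Set $\rho_{k+1}=\theta\rho_k$, increase $k$ by one and go to Step 1.

---

Step 2 asks for an approximate stationary point of a $C^{1,1}$ function on a compact box, so it is always well defined. Any such point is acceptable.

**Definition 4.** A solution $(x^*,\lambda^*)$ of a piece is *regular* if it has a neighborhood $U$ and a constant $\kappa\ge1$ such that the following hold.

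1. $\operatorname{dist}((x,\lambda),\Sigma)\le\kappa R(x,\lambda)$ for all $(x,\lambda)\in U$ with $x\in K$.
2. For all $(\hat x,\hat\lambda)\in\Sigma\cap U$ and $\|d\|\le1/\kappa$,
$$d^t\nabla^2_{xx}L(\hat x,\hat\lambda)d\ge-\kappa\big(\|d\|\,\|\nabla c(\hat x)^td\|+\operatorname{dist}(\hat x+d,F)^2\big).$$

A point $x^*$ is *regular* if every solution $(x^*,\lambda)$ of every piece is regular.

We call (MPCC) *linear-quadratic* if $c$ is affine and $f$ is convex quadratic, possibly linear. This covers the KKT reformulations of linear bilevel programs.

**Proposition 1.** *(a) A solution that satisfies SOSC is regular.*

*(b) Let (MPCC) be linear-quadratic. If $\Sigma\neq\emptyset$, both items of Definition 4 hold on the whole space and for all $d$. If $\Sigma=\emptyset$, then $\inf R>0$.*

*Proof.* (a) Lemma 1 gives item 1. It also shows that $\hat x=x^*$ for all solutions near $(x^*,\lambda^*)$. By SOSC and compactness, for large $\kappa$ the function

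$$d^tWd+\kappa\big(\|d\|\,\|\nabla c(x^*)^td\|+\operatorname{dist}(d,T_F(x^*))^2\big)$$

has a positive minimum on the unit sphere. This persists when $\lambda^*$ is replaced by a nearby $\hat\lambda$. Item 2 follows by homogeneity, since $\operatorname{dist}(d,T_F(x^*))\le\operatorname{dist}(x^*+d,F)$.

(b) The set $\Sigma$ is defined by a linear system whose residual is at most $CR$. If the system is consistent, Hoffman's bound gives item 1. If not, its residual is bounded away from zero by Farkas' lemma. Item 2 holds by convexity. □

The key estimate concerns a single execution of Step 2. We omit the index $j$ and mark the new quantities by $+$.

**Lemma 4.** *Let $(x^*,\lambda^*)$ be a regular solution of a piece, and let $M>0$. There are a neighborhood $U'$ of $(x^*,\lambda^*)$ and constants $C,\bar\rho$ with the following property. If $\rho\ge\bar\rho$, $(\xi,\eta)\in U'$ and $0<R\le M/\rho$, then every output of Step 2 satisfies*

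$$\|\xi^+-\xi\|\le CR,\qquad\|\eta^+-\eta\|\le C\sigma^{3/2}R,\qquad R^+\le CR/\sqrt\sigma. \tag{7}$$

*In the linear-quadratic case, (7) holds for every piece with $\Sigma\ne\emptyset$ and all large $\rho$, with no restriction on $(\xi,\eta)$ or on $R>0$.*

*Proof.* Let $(\hat x,\hat\lambda)$ be a point of $\Sigma$ nearest to $(\xi,\eta)$. If $U'$ is small, this point lies in $U$, and

$$\|\xi-\hat x\|\le\kappa R,\qquad\|\eta-\hat\lambda\|\le\kappa R .$$

So $\hat x\in K_j$ once $\sigma\ge\kappa$. Put

$$d=\xi^+-\hat x,\qquad a=\|\nabla c(\hat x)^td\|,\qquad b=\operatorname{dist}(\xi^+,F).$$

Since $\rho=\sigma^5$, we have $R=O(\sigma^{-5})$ and $\|d\|=O(\sigma R)=O(\sigma^{-4})$.

The tolerance in Step 2 and $\hat x\in K_j$ give $\nabla\Psi(\xi^+)^td\le R\|d\|/\sigma^2$. The vector $-\nabla_xL(\hat x,\hat\lambda)$ lies in $D$. It is orthogonal to $\hat x$ and has nonpositive inner product with $\xi^+\in K$, so $\nabla_xL(\hat x,\hat\lambda)^td\ge0$. Subtracting the two inequalities yields

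$$T_1+T_2+T_3+T_4\le R\|d\|/\sigma^2,$$

where the four terms and their lower bounds are

$$\begin{aligned}
T_1&=\big(\nabla_xL(\xi^+,\hat\lambda)-\nabla_xL(\hat x,\hat\lambda)\big)^td&&\ge-\kappa(a\|d\|+b^2)-C\|d\|^3,\\
T_2&=\big(\eta-\hat\lambda+\rho c(\xi^+)\big)^t\nabla c(\xi^+)^td&&\ge\tfrac\rho2a^2-\kappa Ra-CR\|d\|^2-C\rho\|d\|^4,\\
T_3&=\sigma\big(\xi^+-P_F(\xi^+)\big)^td&&\ge\sigma b^2,\\
T_4&=\sigma^{-2}(\xi^+-\xi)^td&&\ge\sigma^{-2}\big(\|d\|^2-\kappa R\|d\|\big).
\end{aligned}$$

The bound on $T_1$ uses item 2 of Definition 4 and Taylor's formula. The bound on $T_2$ holds because $c(\xi^+)$ and $\nabla c(\xi^+)^td$ both equal $\nabla c(\hat x)^td+O(\|d\|^2)$. The bound on $T_3$ uses $\hat x\in F$.

The Taylor errors add up to $C(\|d\|+R+\rho\|d\|^2)\|d\|^2=O(\sigma^{-3})\|d\|^2$. Also, $\kappa a\|d\|\le\frac\rho4a^2+\kappa^2\sigma^{-5}\|d\|^2$. For large $\sigma$, we therefore have

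$$\frac\rho4a^2+\frac\sigma2b^2+\frac{\|d\|^2}{2\sigma^2}\le\kappa Ra+(\kappa+1)\frac{R\|d\|}{\sigma^2}.$$

Let $u=(\rho a^2+\sigma b^2+\sigma^{-2}\|d\|^2)^{1/2}$. The left side is at least $u^2/4$, and the right side is at most $(2\kappa+1)Ru/\sigma$. Thus $u\le CR/\sigma$, which gives

$$\|d\|\le CR,\qquad b\le C\sigma^{-3/2}R,\qquad a\le C\sigma^{-7/2}R .$$

Hence $\|\xi^+-\xi\|\le CR$ and $\|c(\xi^+)\|\le a+C\|d\|^2\le C\sigma^{-7/2}R$. This proves the first two bounds in (7).

For large $\sigma$, we have $\|\xi^+-\xi\|_\infty<\sigma R$, so $N_{K_j}(\xi^+)=N_K(\xi^+)$. Moreover,

$$\nabla\Psi(\xi^+)=\nabla_xL(\xi^+,\eta^+)+\sigma(\xi^+-P_F(\xi^+))+\sigma^{-2}(\xi^+-\xi).$$

Consequently,

$$R^+\le\|c(\xi^+)\|+b+\sigma b+\sigma^{-2}\big(\|\xi^+-\xi\|+R\big)\le CR/\sqrt\sigma .$$

In the linear-quadratic case all Taylor errors vanish, and Proposition 1(b) provides a global $\kappa$. The restrictions on $(\xi,\eta)$ and $R$ are then not used. □

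We can now state the main result.

**Theorem 2.** *Consider a run of Algorithm 2.*

*(a) Suppose that Step 4 is executed finitely many times, so that the penalty parameter is bounded. Then the method either stops at an M-stationary pair, or $(\xi^j,\eta^j)$ converges R-linearly, with ratio $\tau$, to such a pair. If Step 2 uses monotone projected gradients with backtracking, started at $\xi^j$, then $R_j\le\varepsilon$ is reached after $O(\log(1/\varepsilon))$ function and gradient evaluations. The constant depends on the run, but not on $\varepsilon$.*

*(b) Suppose that Step 4 is executed infinitely many times. Then no subsequence of $\{(x^k,\lambda^k)\}$ with a fixed piece converges to a regular solution of that piece. In particular, no feasible accumulation point of $\{x^k\}$ is regular and satisfies sMPCC-RQN. If (MPCC) is linear-quadratic, then $\liminf\|c(x^k)\|>0$.*

*Proof.* (a) If $R_j=0$, then $(\xi^j,\eta^j)\in\Sigma$ by (2). Otherwise, after the last execution of Step 1,

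$$R_j\le\tau^jR_0,\qquad\|\xi^{j+1}-\xi^j\|_\infty\le\sigma R_j,\qquad\|\eta^{j+1}-\eta^j\|\le\rho R_{j+1}.$$

So $(\xi^j,\eta^j)$ converges R-linearly. Since $N_K(\xi^j)\subset D$, its limit lies in $\Sigma$.

It remains to bound the number of inner iterations independently of $j$. The parameters $\rho$ and $\sigma$ are fixed and the iterates are bounded, so the gradients $\nabla\Psi_j$ have a common Lipschitz constant on the boxes $K_j$. The definition of $R_j$ gives $\operatorname{dist}(-\nabla\Psi_j(\xi^j),N_K(\xi^j))\le CR_j$. As $K_j$ has diameter $O(R_j)$, it follows that

$$\Psi_j(\xi^j)-\min_{K_j}\Psi_j\le CR_j^2 .$$

A projected gradient step from $x$ to $x'$ needs a bounded number of backtracks. It reduces $\Psi_j$ by at least $\|x'-x\|^2/C$, and it satisfies $\operatorname{dist}(-\nabla\Psi_j(x'),N_{K_j}(x'))\le C\|x'-x\|$. So each step that misses the tolerance $R_j/\sigma^2$ reduces $\Psi_j$ by at least $R_j^2/C$. The number of such steps is therefore bounded.

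(b) Here $\rho_k\to\infty$. Suppose that a subsequence with a fixed piece converges to a regular solution of that piece. Along it, by (2),

$$R_0\le\|c(x^k)\|+\varepsilon_k=\big(\|\lambda^k-\bar\lambda^k\|+1\big)/\rho_k\le M/\rho_k$$

for some $M$. Take $U'$ and $C$ from Lemma 4, and take $k$ in the subsequence so large that $\rho_k\ge\bar\rho$ and $C/\sqrt\sigma\le\tau$. As long as the iterates stay in $U'$, estimate (7) gives $R_{j+1}\le\tau R_j$. Their total displacement from $(x^k,\lambda^k)$ is then at most

$$2C\sigma^{3/2}R_0/(1-\tau)=O(\sigma^{-7/2}).$$

For large $k$, induction on $j$ shows that they never leave $U'$. Step 4 is thus never reached again, a contradiction.

Next, let a feasible accumulation point satisfy sMPCC-RQN. By Lemma 2, some subsequence with a fixed piece has $(x^k,\lambda^k)$ converging to a solution of that piece at this point. So the point is not regular.

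Finally, let the problem be linear-quadratic, and suppose that $c(x^k)\to0$ along a subsequence with a fixed piece. Then $R_0\to0$, so $\Sigma\neq\emptyset$ by Proposition 1(b). For large $k$, the last assertion of Lemma 4 shows that the test in Step 3 always succeeds. This is again a contradiction. □

### 4.1 Linear-quadratic problems and generic objectives

We now remove the hypotheses on limit points. For nonlinear problems we need an auxiliary fact of Sard type, in the tradition of [8, 21]. We claim no novelty for it, and include a proof to keep the paper self-contained.

**Lemma 5.** *Fix the constraints of (1). For almost every $v\in\mathbb R^n$, all solutions of all pieces are nondegenerate when $f$ is replaced by $f_v(w)=f(w)-v^tw$.*

*Proof.* Fix a piece. Let $\varphi(w)$ consist of the original equality constraints and of those $G_i,H_i,g_j$ whose slacks vanish on $F$. At a solution of the piece, the multipliers of the remaining slack equations are zero. Eliminating the slacks, it suffices to prove the following for almost every $v$. If $\varphi(w)=0$ and $\nabla f(w)+\nabla\varphi(w)\nu=v$, then

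$$W_\nu=\nabla^2f(w)+\sum_i\nu_i\nabla^2\varphi_i(w)$$

is nonsingular as a form on $T=\ker\nabla\varphi(w)^t$.

Let $Z=\varphi^{-1}(0)$. For each index set $I$, consider the manifold

$$\mathcal M_I=\{w\mid\varphi_I(w)=0,\ \nabla\varphi_I(w)\text{ has full column rank}\}.$$

Let $\mathcal N_I$ be the set of points of $Z\cap\mathcal M_I$ that are not density points of this set in $\mathcal M_I$. By Lebesgue's theorem, $\mathcal N_I$ is null in $\mathcal M_I$.

The map $\Phi_I(w,\nu)=\nabla f(w)+\nabla\varphi_I(w)\nu$ is $C^1$ from the $n$-dimensional manifold $\mathcal M_I\times\mathbb R^I$ to $\mathbb R^n$. Its critical values form a null set by Sard's theorem, and $\Phi_I(\mathcal N_I\times\mathbb R^I)$ is also null. Take $v$ outside these finitely many sets.

Given $(w,\nu)$ as above, choose $I$ so that the columns of $\nabla\varphi_I(w)$ form a basis of the range of $\nabla\varphi(w)$. Then $T$ is the tangent space of $\mathcal M_I$ at $w$, and $v=\Phi_I(w,\nu')$ for some $\nu'$, which we extend by zeros. The derivative $(d,\zeta)\mapsto W_{\nu'}d+\nabla\varphi_I(w)\zeta$ is injective on $T\times\mathbb R^I$. So $W_{\nu'}$ is nonsingular on $T$.

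The function $(\nu-\nu')^t\varphi$ vanishes on $Z$ and has zero gradient at $w$. Since $w$ is a density point, every $d\in T$ is tangent to $Z$. Taylor's formula gives $d^t(W_\nu-W_{\nu'})d=0$. Hence the two forms agree on $T$. □

In particular, the noncriticality required in (A1) holds for almost every $v$. The same cannot be said of S-stationarity: in Example 1 it fails for all small linear perturbations of the objective.

Suppose now that a feasible point $x^\circ$ is known. We require in Step 1 of Algorithm 2 that

$$L_{\rho_k}(x^k,\bar\lambda^k)\le f(x^\circ). \tag{8}$$

A descent method achieves this if it starts at $x^\circ$, or at any point with a lower value of $L_{\rho_k}(\cdot,\bar\lambda^k)$. For nonlinear problems, we also require

$$d^t\nabla^2_{xx}L_{\rho_k}(x^k,\bar\lambda^k)d\ge-\|d\|^2/\rho_k\quad\text{for all }d\in\operatorname{span}F. \tag{9}$$

This holds if $x^k$ is a local minimizer of the subproblem and the piece is chosen with $x^k$ in the relative interior of $F$.

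**Corollary 2.** *In each of the following cases, every run of Algorithm 2 that satisfies (8) has a bounded penalty parameter, and all conclusions of Theorem 2(a) hold.*

*(a) (MPCC) is linear-quadratic, and $f+\frac{\rho_0}2\|c\|^2$ is bounded below on $X$ for some $\rho_0<\rho_1$.*

*(b) (MPCC) comes from (1), sMPCC-RQN holds at every feasible point, and the run satisfies (9). The objective is $f_v$, where $v$ lies outside the null set of Lemma 5 and $f_v$ is coercive.*

*Proof.* Suppose that $\rho_k\to\infty$. In both cases, (8) and the boundedness of $B$ give $c(x^k)\to0$. In case (a), this already contradicts Theorem 2(b).

In case (b), inequality (8) and coercivity show that $\{w^k\}$ is bounded. Hence so is $\{x^k\}$. By Lemma 2, some subsequence with a fixed piece has $(x^k,\lambda^k)\to(x^*,\lambda^*)\in\Sigma$. This solution is nondegenerate, so Lemma 1 gives $\|x^k-x^*\|=O(1/\rho_k)$.

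For $d\in\mathcal C$, it follows that $\rho_k\|\nabla c(x^k)^td\|^2\to0$. Since

$$\nabla^2_{xx}L_{\rho_k}(x^k,\bar\lambda^k)=\nabla^2_{xx}L(x^k,\lambda^k)+\rho_k\nabla c(x^k)\nabla c(x^k)^t,$$

passing to the limit in (9) gives $d^tWd\ge0$. A nonsingular positive semidefinite form is positive definite, so SOSC holds. By Proposition 1(a), the solution is regular. This contradicts Theorem 2(b). □

Case (a) needs no further CQ and no second-order condition. It allows nonisolated solutions and unbounded sets of multipliers.

## 5 Final remarks

The multiplier bound of [2] is the starting point of both of our theorems, but it does not by itself control the conditioning of the subproblems. Under (A1)–(A3), at a limit that is not S-stationary, Algorithm 1 needs a penalty parameter of order $1/\varepsilon$ to reach accuracy $\varepsilon$. Algorithm 2 keeps the penalty parameter fixed near regular M-stationary points, and needs $O(\log(1/\varepsilon))$ gradient evaluations. It does so by minimizing over the polar of the identified cone of normals, and imposing the corresponding face through a penalty with no multiplier.

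The results have limits. Algorithm 2 guarantees M-stationarity only, so its limit may admit descent directions. Its iterates $\xi^j$ satisfy complementarity only in the limit. The exponent in $\sigma=\rho^{1/5}$ was chosen for the proof, and we report no numerical tests. We do not know whether regularity can be replaced by its error bound alone, which would cover nonconvex quadratic objectives with nonisolated solutions.
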